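\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|_{[s]}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\hL}{\widehat{L}}
\DeclareMathOperator{\Agg}{Agg}
\DeclareMathOperator{\trmean}{trmean}
\DeclareMathOperator{\median}{median}

\title{A Short Proof of the Rates for\\ Byzantine-Robust Distributed Sparse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

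\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Wang, Zhang and Li for Byzantine-robust distributed pseudo-Huber regression. One application of the contraction principle controls the gradient increments of all machines, and convexity then locates each iterate. The proof needs no sparsity of the iterates, no VC theory and no restricted strong convexity theorem. It treats the trimmed mean and the median together, and it lowers the per-round factor for the trimmed mean from $s\log d/\sqrt n$ to order $\sqrt{s\log d/n}$. The original statement omits three conditions on which its proof relies. We make them explicit and show by examples that the statement fails without them.
\end{abstract}

\section{Introduction}

When a sample is spread over many machines, a central machine can approximate the full-sample estimator by repeatedly minimizing its own loss, shifted by the average of the gradients it receives (Shamir et al., 2014; Wang et al., 2017; Jordan et al., 2019). A single Byzantine machine can move this average anywhere. Yin et al.\ (2018) showed that the coordinate-wise trimmed mean and median protect gradient descent against such machines, and Zhou et al.\ (2023) used these rules in the shifted loss. Tu et al.\ (2023) treated sparse M-estimation through least-squares subproblems.

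Wang, Zhang and Li (2026), henceforth WZL, study the $\ell_1$-penalized iteration for the pseudo-Huber loss. Their main theorem bounds the error after $T$ rounds by a statistical term plus a geometric term. The difficulty is that every iterate depends on the data and on the attack, so the local gradients must be controlled uniformly. WZL do so over sparse vectors, by truncation, VC-subgraph entropy and Talagrand's inequality. They must then show that the iterates are sparse, for which they assume $n\gtrsim d$. A Taylor expansion handles the central machine, and a cone condition and an imported restricted strong convexity bound convert the gradient estimate into an error bound.

Related analyses share much of this structure. Without Byzantine machines, Wang et al.\ (2017) and Luo et al.\ (2022) keep the error in a cone. They obtain the per-round factor $s\sqrt{\log d/n}$ for bounded covariates, which requires $n\gtrsim s^2\log d$. With Byzantine machines, Wang, Sun, Li and Li (2026) use the cone argument for softmax regression. Wu et al.\ (2026) treat a quadratic loss with missing covariates by proving that all their iterates are sparse.

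In this paper one uniform inequality, Proposition~\ref{prop:inc}, replaces these steps. It holds on a whole ball of the norm $\|u\|_2+\|u\|_1/\sqrt s$, so sparsity of the iterates plays no role. Evaluated at the current iterate, it controls the messages. Evaluated on the sphere that should enclose the next iterate, it transfers the curvature of the population loss to the central machine. The objective then increases outward on that sphere, which gives existence of the next iterate and both of its error bounds at once.

The ingredients are known. Symmetrization, contraction and localization by convexity are standard for Lipschitz losses (van de Geer, 2008; Alquier et al., 2019). Testing the noise against a mixture of norms, rather than bounding its largest coordinate, appears in Bellec et al.\ (2018). Lemma~\ref{lem:hull} is a discrete version, in the spirit of Maurey's argument, of a convex hull lemma of Plan and Vershynin (2013). Lemma~\ref{lem:agg} follows Yin et al.\ (2018). WZL, following Tu et al.\ (2023), already use monotonicity to compare the median with its value at the true parameter. Our contribution is to apply contraction to the gradients of all machines as one array, and to observe that no other uniform estimate is needed.

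Section~\ref{sec:background} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs and the counterexamples are in the appendices.

\subsection*{Notations}

We write $[m]=\{1,\dots,m\}$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. For a vector $u$ of any dimension, put
\[
\nrm{u}=\|u\|_2+\|u\|_1/\sqrt s .
\]
An arbitrary exponent $\gamma>0$ is fixed throughout. Positive constants $c,C,C_1,\dots$ depend only on $\gamma$, the loss parameter $a$ and the constants in the assumptions. Unnumbered constants may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when also $B\lesssim A$. Results of WZL are numbered as in their arXiv version.

\section{Problem Background}\label{sec:background}

Machine $k\in[m]$ holds the observations $(x_{ki},y_{ki})$, $i\in[n]$. All $N=mn$ observations are independent copies of
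\[
y=\ip{x}{\ths}+\varepsilon,\qquad x\in\R^d,\quad d\ge2,
\]
where the noise may depend on $x$. For a fixed $a>0$, the local loss is
\[
\hL_k(\theta)=\frac1n\sum_{i=1}^n\ell_a\bigl(y_{ki}-\ip{x_{ki}}{\theta}\bigr),\qquad
\ell_a(z)=2a^{-2}\bigl(\sqrt{1+a^2z^2}-1\bigr).
\]
In each round at most $\alpha m$ machines send arbitrary messages, which may depend on all the data. Machine $1$ is the central machine and computes correctly.

The bias of the loss at $\ths$ is
\[
\mu=\bigl\|\E[\ell_a'(\varepsilon)x]\bigr\|_\infty .
\]
It vanishes if $\varepsilon$ is symmetric given $x$. It also vanishes if $\varepsilon$ is independent of $x$ and $\E x=0$.

\section{Main Results}\label{sec:main}

For real numbers with order statistics $z_{(1)}\le\dots\le z_{(m)}$, and for $0\le\beta<1/2$, let $b=\lfloor\beta m\rfloor$ and
\[
\trmean_\beta(z)=\frac1{m-2b}\sum_{l=b+1}^{m-b}z_{(l)},\qquad \median(z)=z_{(\lceil m/2\rceil)} .
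\]
The aggregator $\Agg$ applies the first rule (Option I) or the second (Option II) to each coordinate. We analyze the algorithm of WZL without change.

\begin{algo}\label{alg}
Start from $\hth_0$ and fix $T\ge1$. In round $t=0,\dots,T-1$, each honest machine $k$ sends $\nabla\hL_k(\hth_t)$. Machine $1$ applies $\Agg$ to the $m$ messages, obtains a vector $G_t$, and broadcasts any
\begin{equation}\label{eq:update}
\hth_{t+1}\in\operatorname*{argmin}_{\theta\in\R^d}
\Bigl\{\hL_1(\theta)-\ip{\nabla\hL_1(\hth_t)-G_t}{\theta}+\lambda_{t+1}\|\theta\|_1\Bigr\}.
\end{equation}
\end{algo}

\subsection{Pseudo-Huber Regression}

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(A1)] The support $S$ of $\ths$ has at most $s$ elements, where $s\ge1$ is an integer.
\item[(A2)] $\|\hth_0-\ths\|_1\le C_0s\sqrt{\log d/n}$.
\item[(A3)] $\|\ip{x}{v}\|_{\psi_2}\le K\|v\|_2$ for all $v\in\R^d$.
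\item[(A4)] $\lambda_{\min}(\E[xx^\top])\ge c_0>0$ and $\E\varepsilon^2\le C_0$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:delta}
These conditions follow from Assumption A of WZL. Below, $\delta$ is any deterministic positive number with $\nrm{\hth_0-\ths}\le\sqrt s\,\delta$. By (A2), the choice $\delta=2C_0\sqrt{s\log d/n}$ is always available. If also $\|\hth_0-\ths\|_2\lesssim\sqrt{s\log d/n}$, the usual rate of a local estimator, we may take $\delta\asymp\sqrt{\log d/n}$.
\end{remark}

\begin{theorem}\label{thm:trim}
Let Assumption~\ref{ass} hold, use Option I with $\alpha\le\beta<1/2$, and put
\[
\omega=\mu+\sqrt{\frac{\log d}{N}}+\beta\sqrt{\frac{\log d}{n}} .
\]
There are constants $C_1,c_1>0$ with the following property. Set
\[
\rho=C_1\sqrt{s\log d/n},\qquad \lambda_t=2C_1\omega+\delta\rho^t,
\]
and suppose that $\rho\le1/2$ and $\sqrt s\,\lambda_1\le c_1$. With probability at least $1-Tmd^{-\gamma}$, under every attack, each problem \eqref{eq:update} has a solution and
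\begin{equation}\label{eq:main}
\nrm{\hth_T-\ths}\lesssim\sqrt s\,(\omega+\delta\rho^T).
\end{equation}
In particular, if $\mu=0$, $\delta=2C_0\sqrt{s\log d/n}$ and $n\ge Cs^{3/2}\log d$, then with the same probability
\begin{equation}\label{eq:wzl}
\|\hth_T-\ths\|_2+\frac{\|\hth_T-\ths\|_1}{\sqrt s}
\lesssim\sqrt{\frac{s\log d}{N}}+\beta\sqrt{\frac{s\log d}{n}}
+\sqrt{\frac{s\log d}{n}}\Bigl(\frac{s\log d}{\sqrt n}\Bigr)^{T}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:med}
Let Assumption~\ref{ass} hold and use Option II. Suppose that $\alpha\le1/2-\epsilon_0$ and that each centered coordinate $X$ of $\ell_a'(\varepsilon)x$ satisfies $\E|X|^3\le B(\E X^2)^{3/2}$, for constants $\epsilon_0,B>0$. Then the first assertion of Theorem~\ref{thm:trim} holds with
\[
\omega=\mu+\sqrt{\frac{\log d}{N}}+\frac{\alpha}{\sqrt n}+\frac1n .
\]
In particular, if $\mu=0$, $\delta\asymp\sqrt{\log d/n}$ and $n\ge Cs\log d$, then with probability at least $1-Tmd^{-\gamma}$,
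\[
\nrm{\hth_T-\ths}\lesssim\sqrt{\frac{s\log d}{N}}+\alpha\sqrt{\frac sn}+\frac{\sqrt s}{n}
+\sqrt{\frac{s\log d}{n}}\Bigl(C_1\sqrt{\frac{s\log d}{n}}\Bigr)^{T}.
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Inequality \eqref{eq:wzl} is the full conclusion of Theorem 1 of WZL, in both norms and with the same probability. Their statement is false if read literally, because it omits three conditions that their proof uses.

(i) \emph{Bias.} The proof of their Proposition 3 drops the population gradient at $\ths$, and so takes $\mu=0$. Their hypothesis $\E[\varepsilon\mid x]=0$ does not imply this (Example~\ref{ex:bias}). This bias of Huber-type losses is well known (Fan et al., 2017), and \eqref{eq:main} accounts for it.

(ii) \emph{Penalty.} They state the theorem with $\lambda_t\asymp\sqrt{\log d/N}+\beta\sqrt{\log d/n}$, although their Propositions 2 and 3 call for an additional geometric term. Without it, \eqref{eq:update} may have no solution (Example~\ref{ex:pen}). When $m^{-1/2}+\beta\gtrsim s\sqrt{\log d/n}$, we obtain \eqref{eq:wzl} with the constant penalty they state (Remark~\ref{rem:const}).

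(iii) \emph{Sample size.} The proof of their Proposition 2 needs $s\log d/n$ and $\sqrt s\,\lambda$ to be small, and some such condition is necessary (Example~\ref{ex:size}). Ours excludes no regime in which their bound tends to zero. Indeed, if $n$ is large and $n<Cs^{3/2}\log d$, then $s\log d\ge\sqrt n$, so the last term of \eqref{eq:wzl} is at least $\sqrt{\log d}/C$.
\end{remark}

\begin{remark}
The conditions on $\alpha$ and on the skewness in Theorem~\ref{thm:med} also appear in Proposition 4 of WZL. Apart from (i) and (iii), the last bound in Theorem~\ref{thm:med} differs from their Theorem 2 in two ways. It has the constant $C_1$ inside the power, and it uses the initial $\ell_2$ bound of Remark~\ref{rem:delta}. Example~\ref{ex:pen} shows that (A2) alone is not enough for their penalty.
\end{remark}

\section{Discussion}\label{sec:disc}

Measuring the gradient error against $\nrm{\cdot}$ shortens the analysis and also strengthens the result. Suppose that $\mu=0$ and that the initial estimator has the usual local rates in both norms. Then either rule reaches its statistical error in $O(\log(2m))$ rounds once $n\ge Cs\log d$. The Byzantine set may depend on the data and may change between rounds.

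Like WZL, we keep $a$ fixed, and our penalties depend on $s$ and on unknown constants. The contraction step needs a loss with a Lipschitz derivative, so it does not cover their separate results on the hinge and quantile losses.

\appendix

\section{Definitions and Additional Notation}

Put $u_t=\hth_t-\ths$. For $u\in\R^d$, define
\begin{gather*}
g_k(u)=\nabla\hL_k(\ths+u),\qquad h(u)=\E[g_1(u)-g_1(0)],\\
D_k(u)=g_k(u)-g_k(0)-h(u),\qquad \Delta_j(u)=\max_{k\in[m]}|D_{kj}(u)|,
\end{gather*}
where $D_{kj}$ is coordinate $j$ of $D_k$. Explicitly,
\begin{equation}\label{eq:incr}
g_k(u)-g_k(0)=\frac1n\sum_{i=1}^n
\bigl[\ell_a'(\varepsilon_{ki})-\ell_a'(\varepsilon_{ki}-\ip{x_{ki}}{u})\bigr]x_{ki}.
\end{equation}
The loss satisfies $|\ell_a'|\le2/a$ and $\ell_a''(z)=2(1+a^2z^2)^{-3/2}\in(0,2]$.

We use the following textbook facts. The third is needed only for the median.

\begin{itemize}
\item[(F1)] Let $Z_i$ be independent, and let $\sigma_i$ be uniform signs independent of each other and of the $Z_i$. Let $f_i(u)=\varphi_i(t_i(u))$ be integrable, where the functions $t_i$ and $\varphi_i$ depend only on $Z_i$. Suppose that $t_i$ is continuous on a compact index set, $\varphi_i$ is $L$-Lipschitz, and $\varphi_i(0)=0$. Then for $\tau\ge0$,
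\[
\E e^{\tau\sup_u|\sum_i(f_i(u)-\E f_i(u))|}
\le\E e^{2\tau\sup_u|\sum_i\sigma_if_i(u)|}
\le\E e^{4L\tau\sup_u|\sum_i\sigma_it_i(u)|}.
\]
The first inequality is symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6). The second is the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), applied conditionally on the $Z_i$.

\item[(F2)] We have $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. If $\E X=0$, then $\E e^{\tau X}\le\exp(C\tau^2\|X\|_{\psi_1}^2)$ whenever $|\tau|\|X\|_{\psi_1}\le c$. The mean of $n$ independent copies of a centered sub-Gaussian $X$ exceeds $t>0$ with probability at most $\exp(-cnt^2/\|X\|_{\psi_2}^2)$. See Vershynin (2018, Sections 2.5--2.7).

\item[(F3)] If $\E X=0$ and $0<\E|X|^3\le B(\E X^2)^{3/2}$, the distribution function of the standardized sum of $n$ independent copies of $X$ is uniformly within $B/\sqrt n$ of the standard normal one, $\Phi$ (Berry--Esseen). A binomial proportion with parameters $m,p$ is at most $p-q$ with probability at most $e^{-2mq^2}$, for $q>0$ (Hoeffding).
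\end{itemize}

\section{Proofs of Main Results}

\noindent\textbf{Proof Roadmap.} Both theorems are instances of the recursion in Proposition~\ref{prop:rec}, whose only uniform estimate is Proposition~\ref{prop:inc}. Section~\ref{sec:lemmas} proves three elementary lemmas, on the population loss, on the unit ball of $\nrm{\cdot}$, and on aggregating $m$ independent real numbers.

\subsection{Proof for Pseudo-Huber Regression}

The probability claims are empty unless $Tm<d^\gamma$, so we assume this from now on.

\begin{proposition}\label{prop:rec}
Take the assumptions on the model and the aggregator, and the value of $\omega$, from either theorem. There are constants $C_1,c_1>0$ with the following property. Suppose that $\rho=C_1\sqrt{s\log d/n}\le1/2$ and that the deterministic numbers $\lambda_0,\dots,\lambda_T$ satisfy
\begin{equation}\label{eq:sched}
\lambda_0\ge\delta,\qquad C_1\omega+\rho\lambda_t\le\lambda_{t+1}\le c_1/\sqrt s\quad(0\le t<T).
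\end{equation}
With probability at least $1-Td^{-\gamma}$, under every attack, each problem \eqref{eq:update} has a solution and $\nrm{u_t}\lesssim\sqrt s\,\lambda_t$ for all $t\le T$.
\end{proposition}

\begin{proposition}\label{prop:inc}
Let (A3) hold, let $n\ge Cs\log d$, and fix $r>0$. With probability at least $1-d^{-\gamma-2}$,
\begin{equation}\label{eq:inc}
\sum_{j=1}^d|v_j|\,\Delta_j(u)\le\eta\,r\,\nrm{v}
\qquad\text{for all }v\in\R^d\text{ and all }\nrm{u}\le r,
\end{equation}
where $\eta=C_2\sqrt{s\log d/n}$ and $C_2$ does not depend on $r$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Take $\kappa\in(0,1]$ from Lemma~\ref{lem:curv}, and put $c_1=\kappa/5$ and $r_t=5\sqrt s\,\lambda_t/\kappa$. Then $\nrm{u_0}\le r_0$, and $r_t\le1$ for $t\ge1$.

Each coordinate of $\ell_a'(\varepsilon)x$ has $\psi_2$-norm at most $2K/a$ and mean in $[-\mu,\mu]$. Apply Lemma~\ref{lem:agg} to each coordinate of the vectors $g_k(0)-\E g_k(0)$, and apply Proposition~\ref{prop:inc} to $r_0,\dots,r_T$. Outside an event of probability at most $(T+2)d^{-\gamma-2}\le Td^{-\gamma}$, inequality \eqref{eq:inc} holds at all these radii, and
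\begin{equation}\label{eq:agg}
\|\Agg(z_1,\dots,z_m)\|_\infty\le\nu:=C_3\omega
\quad\text{whenever }z_k\ne g_k(0)\text{ for at most }\alpha m\text{ indices}.
\end{equation}
Choose $C_1\ge\max(4C_3,40C_2/\kappa)$, large enough that $\rho\le1/2$ implies the lower bounds on $n$ in those two results.

The rest is deterministic. Assume $\nrm{u_t}\le r_t$, and write $r=r_{t+1}$ and $\Lambda=\sqrt s\,\lambda_{t+1}$. We show that $u_{t+1}$ exists and that $\nrm{u_{t+1}}\le r$.

\medskip\noindent\textbf{Step 1.} An honest message equals $g_k(0)+h(u_t)+D_k(u_t)$. Both rules are monotone and commute with adding a constant. Hence changing each input by at most $\Delta_j(u_t)$ changes the output by at most $\Delta_j(u_t)$. Subtract $h(u_t)$ from all messages and $D_k(u_t)$ from the honest ones. Then \eqref{eq:agg} applies and gives
\[
|G_{tj}-h_j(u_t)|\le\nu+\Delta_j(u_t),\qquad j\in[d].
\]

\noindent\textbf{Step 2.} Let $F(u)$ be the objective in \eqref{eq:update} at $\theta=\ths+u$. The gradient of its smooth part is $g_1(u)-g_1(u_t)+G_t=h(u)+R$, where
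\[
R=D_1(u)-D_1(u_t)+G_t-h(u_t).
\]
By Step 1, $|R_j|\le\nu+2\Delta_j(u_t)+\Delta_j(u)$. If $\nrm u=r$, then \eqref{eq:inc} with $v=u$, the choice of $C_1$ and \eqref{eq:sched} give
\[
|\ip{R}{u}|\le\bigl(\sqrt s\,\nu+2\eta r_t+\eta r\bigr)r
\le\sqrt s\Bigl(\frac{C_1\omega+\rho\lambda_t}{4}+\frac{\rho\lambda_{t+1}}{8}\Bigr)r
\le\frac{\Lambda r}{2}.
\]

\noindent\textbf{Step 3.} Still with $\nrm u=r$, let $\xi$ be a subgradient of $\|\cdot\|_1$ at $\ths+u$. We have $\xi_ju_j=|u_j|$ off $S$ and $\xi_ju_j\ge-|u_j|$ on $S$, so
\[
\ip{\xi}{u}\ge\|u\|_1-2\sqrt s\,\|u\|_2=\sqrt s\,(r-3\|u\|_2).
\]
By Lemma~\ref{lem:curv}, Step 2 and $r=5\Lambda/\kappa\le1$, the subgradient $\zeta=h(u)+R+\lambda_{t+1}\xi$ of $F$ at $u$ satisfies
\[
\ip{\zeta}{u}\ge\kappa\|u\|_2^2-3\Lambda\|u\|_2+\frac{\Lambda r}{2}
\ge-\frac{9\Lambda^2}{4\kappa}+\frac{5\Lambda^2}{2\kappa}>0 .
\]
Convexity gives $F(\tau u)\ge F(u)+(\tau-1)\ip{\zeta}{u}>F(u)$ for every $\tau>1$. Thus every point outside the compact ball $\{\nrm{\cdot}\le r\}$ has a larger value than some point of the ball. So $F$ attains its minimum, and all its minimizers lie in the ball.
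\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inc}]
Regard $D(u)=(D_1(u),\dots,D_m(u))$ as a vector in $\R^{md}$, and let $\nrm v\le1$. For each $j$, choose one machine $k$ attaining $\Delta_j(u)$, and place $|v_j|$, with the sign of $D_{kj}(u)$, in position $(k,j)$. Fill the other positions with zeros. This gives $w\in\R^{md}$ with $\nrm w\le1$ and $\sum_j|v_j|\Delta_j(u)=\ip{w}{D(u)}$. With the finite sets $V_p$ of Lemma~\ref{lem:hull}, it therefore suffices to show that
\[
Y_w:=r^{-1}\sup_{\nrm u\le r}|\ip{w}{D(u)}|\le\eta\qquad\text{for all }w\in V_{md}.
\]

Fix $w=(w_1,\dots,w_m)\in V_{md}$. Put $q_{ki}=\ip{w_k}{x_{ki}}$ and
\[
t_{ki}(u)=q_{ki}\ip{x_{ki}}{u},\qquad
\varphi_{ki}(t)=q_{ki}\bigl[\ell_a'(\varepsilon_{ki})-\ell_a'(\varepsilon_{ki}-t/q_{ki})\bigr],
\]
with $\varphi_{ki}=0$ if $q_{ki}=0$. Each $\varphi_{ki}$ is $2$-Lipschitz and vanishes at $0$. By \eqref{eq:incr}, $n\ip{w}{D(u)}$ equals $\sum_{k,i}\varphi_{ki}(t_{ki}(u))$ minus its mean. Since $t_{ki}$ is linear, (F1) and Lemma~\ref{lem:hull} give
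\[
\E e^{\tau nY_w}
\le\E\exp\Bigl(8\tau\sup_{\nrm u\le1}\Bigl|\sum_{k,i}\sigma_{ki}t_{ki}(u)\Bigr|\Bigr)
\le\sum_{u\in V_d}\prod_{k,i}\E e^{8\tau\sigma_{ki}t_{ki}(u)} .
\]
For $u\in V_d$, the variable $\sigma_{ki}t_{ki}(u)$ is centered and has $\psi_1$-norm at most $2K^2\|w_k\|_2$. Also $\sum_k\|w_k\|_2^2\le4$. By (F2), each product is at most $e^{C_4n\tau^2}$ for $0<\tau\le c$. Markov's inequality and a union bound yield
\[
\PP\Bigl(\max_{w\in V_{md}}Y_w>(C_4+1)\tau\Bigr)\le|V_{md}||V_d|e^{-n\tau^2}\le(2md+1)^{8s}e^{-n\tau^2}.
\]
Since $m\le d^\gamma$, this is at most $d^{-\gamma-2}$ when $\tau$ is a large constant multiple of $\sqrt{s\log d/n}$. The condition on $n$ ensures that $\tau\le c$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:trim} and~\ref{thm:med}]
Since $\rho\le1/2$ and $\sqrt s\,\lambda_1\le c_1$, the decreasing sequence $\lambda_t=2C_1\omega+\delta\rho^t$ satisfies \eqref{eq:sched}. This proves \eqref{eq:main} for both options.

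Now let $\mu=0$, so that $\omega\lesssim\sqrt{\log d/n}$. If $\delta\asymp\sqrt{\log d/n}$, then $n\ge Cs\log d$ makes $\rho$ and $\sqrt s\,\lambda_1$ small enough, which completes Theorem~\ref{thm:med}. If $\delta=2C_0\sqrt{s\log d/n}$, then $\sqrt s\,\lambda_1\lesssim\sqrt{s\log d/n}+s^{3/2}\log d/n$, so $n\ge Cs^{3/2}\log d$ suffices. In this case
\[
\sqrt s\,\delta\rho^T\le\delta(\sqrt s\,\rho)^T
=\delta\Bigl(\frac{C_1}{\sqrt{\log d}}\Bigr)^T\Bigl(\frac{s\log d}{\sqrt n}\Bigr)^T .
\]
The middle factor is at most $1$ if $\log d\ge C_1^2$. Otherwise $T<d^\gamma<e^{\gamma C_1^2}$, and it is at most a constant. This proves \eqref{eq:wzl}.
\end{proof}

\begin{remark}\label{rem:const}
Under the hypotheses of \eqref{eq:wzl}, condition \eqref{eq:sched} also holds for $\lambda_0=\delta$ and the constant penalty $\lambda_t=2C_1\omega+\delta\rho$, $t\ge1$. Here $\delta\rho\asymp s\log d/n$. If $m^{-1/2}+\beta\gtrsim s\sqrt{\log d/n}$, this penalty is of order $\omega$, and Proposition~\ref{prop:rec} gives \eqref{eq:wzl} without its last term.
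\end{remark}

\subsection{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:curv}
Under (A3) and (A4), there is a constant $\kappa\in(0,1]$ such that $\ip{h(u)}{u}\ge\kappa\|u\|_2^2$ whenever $\|u\|_2\le1$.
\end{lemma}

\begin{proof}
Put $Z=\ip xu$ and $W=1+a|\varepsilon|+a|Z|$. Between $\varepsilon-Z$ and $\varepsilon$ we have $\ell_a''\ge2W^{-3}$, so \eqref{eq:incr} gives $\ip{h(u)}{u}\ge2\E[Z^2W^{-3}]$. By H\"older's inequality,
\[
(\E Z^2)^4\le\E[Z^2W^{-3}]\,\bigl(\E[Z^2W]\bigr)^3 .
\]
The claim follows from $\E Z^2\ge c_0\|u\|_2^2$ and $\E[Z^2W]\le(\E Z^4\,\E W^2)^{1/2}\lesssim\|u\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:hull}
The symmetric set $V_p=\{v\in s^{-1/2}\mathbb Z^p:\|v\|_2\le2\}$ has at most $(2p+1)^{4s}$ elements. Its convex hull contains $\{u\in\R^p:\nrm u\le1\}$.
\end{lemma}

\begin{proof}
An integer vector $z$ with $\|z\|_2^2\le4s$ has $\|z\|_1\le4s$, so it is a sum of $4s$ vectors from $\{0,\pm e_1,\dots,\pm e_p\}$. This gives the count.

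Let $\nrm u\le1$. After changing signs, assume $u\ge0$, and split $\sqrt s\,u=z+f$ into integer and fractional parts. Then $\|z\|_2\le\sqrt s$, and $f$ lies in the polytope $\{f\in[0,1]^p:\sum_jf_j\le s\}$. Since $s$ is an integer, each vertex $f'$ of this polytope is a $0$--$1$ vector with at most $s$ ones. Hence $(z+f')/\sqrt s\in V_p$, and $u$ is a convex combination of these points.
\end{proof}

\begin{lemma}\label{lem:agg}
Let $\E X=0$, $\|X\|_{\psi_2}\lesssim1$ and $m\le d^\gamma$. Let $z_1,\dots,z_m$ be independent, each the mean of $n$ independent copies of $X$. Each bound below holds with probability at least $1-d^{-\gamma-3}$, simultaneously for all $z'\in\R^m$ that differ from $z$ in at most $\alpha m$ places.
\begin{itemize}
\item[(a)] If $\alpha\le\beta<1/2$, then $|\trmean_\beta(z')|\lesssim\sqrt{\log d/N}+\beta\sqrt{\log d/n}$.
\item[(b)] If $\alpha\le1/2-\epsilon_0$, $\E|X|^3\le B(\E X^2)^{3/2}$ and $n\ge(4B/\epsilon_0)^2$, then
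\[
|\median(z')|\lesssim\sqrt{\log d/N}+\alpha/\sqrt n+1/n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bar z$ be the mean of the $z_k$ and let $M=\max_k|z_k|$. At most $b$ entries change, so $z_{(l-b)}\le z'_{(l)}\le z_{(l+b)}$ for $b<l\le m-b$. Summing over $l$ gives
\[
|\trmean_\beta(z')|\le\min\Bigl\{M,\frac{m|\bar z|+2bM}{m-2b}\Bigr\}\le2|\bar z|+4\beta M,
\]
where we use the first entry of the minimum if $\beta\ge1/4$ and the second otherwise. By (F2) and a union bound, $|\bar z|\lesssim\sqrt{\log d/N}$ and $M\lesssim\sqrt{\log d/n}$ with the required probability.

(b) We may assume $\sigma^2=\E X^2>0$. Put $q=\sqrt{(\gamma+4)\log d/(2m)}$, and suppose first that $q\le\epsilon_0/4$. Define $y$ by
\[
\Phi(y)=\tfrac12+\alpha+q+B/\sqrt n\le1-\epsilon_0/2,
\]
so that $y\lesssim\alpha+q+1/\sqrt n$. By (F3), outside an event of probability $2e^{-2mq^2}\le d^{-\gamma-3}$, each of the inequalities $z_k\le\sigma y/\sqrt n$ and $z_k\ge-\sigma y/\sqrt n$ holds for more than $(1/2+\alpha)m$ indices. Each then holds for more than half the entries of $z'$, and so $|\median(z')|\le\sigma y/\sqrt n$.

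If $q>\epsilon_0/4$, then $m\lesssim\log d$. For $|\median(z')|$ to exceed $t$, at least $\epsilon_0m$ of the $z_k$ must lie above $t$, or at least $\epsilon_0m$ must lie below $-t$. By (F2) and a union bound over subsets, this has probability at most $2^{m+1}e^{-c\epsilon_0Nt^2}$. Take $t=C\sqrt{\log d/N}$.
\end{proof}

\section{Counterexamples}

These examples justify Remark~\ref{rem:compare} and are not used in the proofs. In all three, $x$ is uniform on $\{\pm1\}^d$, $\ths$ is any $s$-sparse vector, $\alpha=\beta=0$ and $T=1$. All hypotheses stated by WZL hold. In the first two examples, $n\to\infty$ with
\[
m=n^2,\qquad s=\lceil n^{1/4}\rceil,\qquad d=\lceil\exp(n^{1/8})\rceil .
\]
Thus $s\log d/\sqrt n\to0$, and $md^{-\gamma}\to0$ for every $\gamma>0$.

\begin{example}[Bias]\label{ex:bias}
Let $\varepsilon=x_1Z$, where $Z$ is independent of $x$ and equals $2$ with probability $1/3$ and $-1$ otherwise. Then $\E[\varepsilon\mid x]=0$. Since $\ell_a'$ is odd and is strictly concave on $[0,\infty)$, we have $\mu=(2\ell_a'(1)-\ell_a'(2))/3>0$.

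Use Option I with $\hth_0=\ths$. The first coordinate $G_{01}$ of $G_0$ tends to $\mu$ in probability. At any solution of \eqref{eq:update}, stationarity in the first coordinate and \eqref{eq:incr} give
\[
G_{01}-\lambda_1\le\|g_1(u_1)-g_1(0)\|_\infty\le2\|u_1\|_1 .
\]
If $\lambda_1\to0$, then $\|u_1\|_1\ge\mu/2-o_P(1)$. The $\ell_1$ bound stated by WZL tends to zero.
\end{example}

\begin{example}[Penalty]\label{ex:pen}
Let $\varepsilon$ be a uniform sign independent of $x$, so that $\mu=0$. Take $\hth_0=\ths+re_1$ with $r=s\sqrt{\log d/n}\to0$. By independence of the coordinates and Lemma~\ref{lem:curv}, $\E g_1(re_1)=h_1e_1$ with $h_1\ge\kappa r$. The summands in each coordinate of $g_k(re_1)$ are bounded, and their variances tend to $\ell_a'(1)^2$. For either option, Lemma~\ref{lem:agg} therefore gives $\|G_0-h_1e_1\|_\infty\le C/n$ with probability tending to one.

Let $P$ be the orthogonal projection onto the kernel of the matrix formed by the first $2n$ columns of the design of machine $1$. Its trace is at least $n$, and the columns are exchangeable, so $\E P_{11}\ge1/2$. Since $P_{11}\le1$, we have $P_{11}\ge1/4$ with probability at least $1/3$. On this event, let $v$ be $Pe_1$ padded with zeros. Then $v_1\ge1/4$, $\|v\|_1\le\sqrt{2n}$, and $\ip{x_{1i}}{v}=0$ for every $i$.

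Along the ray $\theta=-\tau v$, $\tau\ge0$, the objective in \eqref{eq:update} is affine in $\tau$, with slope
\[
-\ip{G_0}{v}+\lambda_1\|v\|_1\le-\kappa r/4+(\lambda_1+C/n)\sqrt{2n}.
\]
This is negative for large $n$ if $\lambda_1=o(s\sqrt{\log d}/n)$, as is the case for the penalties in both Theorems 1 and 2 of WZL. The first problem is then unbounded below with probability at least $1/3-o(1)$.
\end{example}

\begin{example}[Sample size]\label{ex:size}
Keep the noise of Example~\ref{ex:pen}, take $m=1$ and $\hth_0=\ths$, and let $\log d/n\to\infty$. The linear term in \eqref{eq:update} vanishes. Any $\lambda_1\gtrsim\sqrt{\log d/n}$ eventually exceeds $2/a\ge\|\nabla\hL_1(0)\|_\infty$. Then $\hth_1=0$, however large $\ths$ is.
\end{example}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alquier, P., Cottet, V. and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47, 2117--2144.

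Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 3603--3642.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. \emph{J. R. Stat. Soc. B} 79, 247--265.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Luo, J., Sun, Q. and Zhou, W.-X. (2022). Distributed adaptive Huber regression. \emph{Comput. Statist. Data Anal.} 169. arXiv:2107.02726.

Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. \emph{Comm. Pure Appl. Math.} 66, 1275--1297.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. \emph{Proc. ICML}.

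Tu, J., Liu, W. and Mao, X. (2023). Byzantine-robust distributed sparse learning for M-estimation. \emph{Machine Learning} 112.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 614--645.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. \emph{Proc. ICML}. arXiv:1605.07991.

Wang, Y., Sun, Y., Li, B. and Li, K. (2026). Byzantine-robust distributed sparse softmax regression. arXiv:2611.09110.

Wang, Y., Zhang, L. and Li, K. (2026). Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283.

Wu, X., Liang, R. and Shi, J. Q. (2026). Byzantine-robust sparse regression with missing covariates. arXiv:2610.35321.

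Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. \emph{Proc. ICML}. arXiv:1803.01498.

Zhou, X., Chang, L., Xu, P. and Lv, S. (2023). Communication-efficient Byzantine-robust distributed learning with statistical guarantee. Preprint version: arXiv:2103.00373.

\endgroup

\end{document}
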